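\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{maintheorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}[lemma]{Claim}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\epsilon}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\DeclareMathOperator{\Opt}{Opt}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Strategic Learning on Social Networks\\ with Many States and Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
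We study forward-looking agents who repeatedly face a common decision problem and observe their neighbors' actions. Mossel, Sly and Tamuz showed that on large egalitarian networks such agents learn to match a uniform binary state. Under a no-ties condition on private signals, we extend their theorem to every problem with finitely many states and actions, as an explicit lower bound on long-run equilibrium payoffs. Moves may be asynchronous, with controlled waiting times, and agents may receive additional local information.

When there are two states, or when no belief makes three actions optimal, the bound is the exact worst case over such information, and yields a necessary and sufficient condition for learning. The bound also holds for the average payoff when the network is unknown, provided that it is a large connected, undirected, bounded-degree random graph with exchangeable labels and an ergodic local limit.
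\end{abstract}

\section{Introduction}

Suppose that every year each household in a town chooses one of several savings plans. It will be decades before anyone finds out which plan was best. Until then a household has only its own noisy impression and the choices of its acquaintances, and it may choose partly in order to provoke informative reactions. How well does such a society end up doing?

Mossel, Sly and Tamuz~\cite{MST15} answered this question for the problem of guessing a uniform binary state. They call a directed network \emph{$(d,L)$-egalitarian} if its out-degrees are at most $d$ and every edge can be reversed by a path of length at most $L$. They prove that if private beliefs are non-atomic, then in every equilibrium all agents settle on the right guess: almost surely on infinite connected egalitarian networks, and with high probability on large finite ones. In this article we extend their theorem to an arbitrary prior and common payoff function, with any finite numbers of states and actions.

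The answer is expressed in terms of \emph{traps}. A set $H$ of states is a \emph{plain trap} if an agent who is told that the state lies in $H$ takes the same action whatever her private signal. If three actions can be optimal at once there may also be \emph{knotted traps}, which we define in Section~\ref{sec:traps}. Partition the states into traps, and compute the payoff of an agent who sees her own signal and the block containing the state. Let $v^*$ be the least such payoff over all partitions into traps. This number is determined by a static, one-person problem.

Our main result (Theorem~\ref{thm:main}) is that $v^*$ is guaranteed. In every equilibrium, each agent's long-run payoff is at least $v^*$ on an infinite connected egalitarian network, and at least $v^*-\eps$ on a large finite one. In particular, if no trap contains two states with different best actions, then all agents learn the best action. For a uniform binary state this is the theorem of~\cite{MST15}. Our theorem allows discount factors to differ, as long as they are bounded away from one. It also allows \emph{side information} of bounded range, such as feedback on payoffs, signals shared with nearby agents, and occasional glimpses of their actions. The payoff bound uses only one long path in the network, and agents off that path may follow any strategies.

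The bound is attained, for suitable side information, whenever there are no knotted traps (Theorem~\ref{thm:sharp}). This covers all problems with two states, all problems with two actions, and all problems in which actions are numbers and payoffs are strictly concave in them. For these problems we therefore know exactly when learning is assured regardless of side information. For example, with two states that call for different actions, it is assured if and only if a single private signal can affect an isolated agent's choice. For the problem of guessing one of many states we get a sufficient condition: each state should be more likely than not, given one signal, with positive probability. Both conditions allow bounded private beliefs.

Two extensions are proposed, but not proved, at the end of~\cite{MST15}: to agents who do not move simultaneously, and to agents who have only a prior over the network. The first is part of Theorem~\ref{thm:main}, under a tail bound on waiting times. We prove the second (Theorem~\ref{thm:unknown}) for exchangeable priors over connected, undirected, bounded-degree graphs with an ergodic local limit. There an agent need only know who her own neighbors are.

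All of our results assume that, from any starting belief, a private signal almost surely leaves a unique optimal action. For guessing a binary state this is the non-atomicity assumption of~\cite{MST15}. Like that paper, we obtain no rate of convergence. Also, our bound need not be tight in the presence of knotted traps. In particular, it does not decide whether agents with very weak signals learn to guess one of three equally likely states.

Sections~\ref{sec:example} and~\ref{sec:non} work through an example in which learning succeeds or can fail, depending on the strength of the signals. Section~\ref{sec:model} sets up the model. Sections~\ref{sec:agreement} and~\ref{sec:topology} introduce \emph{chains}, which describe play along a path, and Section~\ref{sec:learning} uses them to prove the theorems. Section~\ref{sec:conclusion} lists open problems. Supporting proofs are in the appendices.

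\subsection{Related literature}

The closest work is~\cite{MST15}, together with its predecessor on myopic agents~\cite{MST14}. It is remarked in~\cite{MST15} that a non-uniform binary prior can be allowed if private beliefs fall on both sides of one half. We borrow two ideas from that paper. One is that independent agents can agree only on something that is not random. The other is that an agent whose actions converge cannot end up indifferent, because there are only countably many convergent action sequences. The proof in~\cite{MST15} accumulates nearly independent estimators of the state, by induction over a compact space of rooted strategy profiles. We instead average along a path, and identify what the agents agree on.

That limit actions are optimal, and are also optimal for those who observe them, is due to Rosenberg, Solan and Vieille~\cite{RSV09}; see also Gale and Kariv~\cite{GK03}. We reprove these facts in a form that survives limits of games. Arieli and Mueller-Frank~\cite{AMF17} consider action sets rich enough to reveal beliefs. Huang, Strack and Tamuz~\cite{HST24} allow many states and actions, but give agents a fresh signal every period, so that only the speed of learning is at issue.

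Payoff guarantees have been studied for agents who each act once. Building on Smith and S{\o}rensen~\cite{SS00} and Lobel and Sadler~\cite{LS15}, Kartik, Lee, Liu and Rappoport~\cite{KLLR24} call a belief \emph{stationary} if a private signal is worthless at it. Their guarantee, the \emph{cascade utility}, is the least payoff over all ways of splitting the prior into stationary beliefs. A partition into plain traps is such a splitting, with the further restriction that the beliefs have disjoint supports. This restriction is what permits full learning with bounded beliefs.

Mossel, Mueller-Frank, Sly and Tamuz~\cite{MMST20} prove guarantees of the Lobel--Sadler type for a wide class of social learning games, and note a connection to rational expectations equilibria~\cite{Radner79}. A partition into plain traps can be read in the same way, with the common action in the role of the price. Taking the worst case over additional information follows Bergemann and Morris~\cite{BM16}.

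\section{An illustrative example}
\label{sec:example}

This section and the next are informal. A product has quality $S$, uniform on $\{-2,-1,1,2\}$. In each period an agent may adopt it and get $S$, or decline and get $0$. Her private signal $w\in[-1,1]$ has density proportional to $e^{\beta Sw}$, where $\beta>0$. The agents occupy the integers, each observes the two next to her, and they play a translation-invariant equilibrium.

Suppose that all agents converge to one action. By symmetry they converge equally fast, so there is a time $t$ by which any given agent has probably settled. Two agents more than $2t$ apart are independent at that time, given $S$, and yet they probably agree. As in~\cite[Section 2]{MST15}, it follows that the limit action is a function of $S$.

Which function is it? Let $H$ be the set of states in which the agents end up adopting. An agent who sees this outcome knows that $S\in H$, and she goes on adopting whatever her signal. So $H$, if nonempty, is a plain trap, and so is its complement.

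Take $\beta=1$. Near $w=-1$ the densities in the four states are about $2.04$, $1.16$, $0.16$ and $0.04$. Since $1.16>0.16+2\cdot0.04$, an agent with such a signal would decline if $H$ contained a negative state. Symmetrically, the complement of $H$ contains no positive state. Hence the agents adopt exactly when they should.

\subsection{General networks and equilibria}

Without symmetry, remote agents may converge later and later, and the independence argument breaks down. To restore symmetry we record the beliefs and actions along a long path and discard the rest of the game. The possible laws of these records lie in a compact space. Averaging over the starting point of the path produces a shift-invariant measure on this space, to which the argument above applies. Finally, an agent does at least as well in the long run as anyone she observes, so the bound passes back to the first agent on the path.

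We must also allow for agents who never converge. Such an agent is indifferent in the limit between at least two actions. If three actions can be optimal at once, then neighbors may alternate between different pairs. Knots are introduced to describe what these agents still agree on.

\section{Non-learning}
\label{sec:non}

Now let $\beta$ be small. An isolated agent still follows her signal, since the prior mean of $S$ is zero. However, every set of states with a nonzero sum is now a trap. Suppose that each agent is also told whether $S$ lies in $\{-1,2\}$ or in $\{-2,1\}$. It is then an equilibrium, on any network, for everyone to adopt in the first case and decline in the second. Actions reveal nothing further, and the agents are wrong in two of the four states. Their payoff is $1/4$, whereas full information would give $3/4$.

By Theorem~\ref{thm:main}, nothing worse can happen on an infinite connected egalitarian network. Indeed, a set with sum zero is not a trap, so every partition into traps has a block with sum at least $1$. Thus $v^*=1/4$ for all small $\beta$. In contrast, the cascade utility tends to zero with $\beta$, because the prior is then the average of two nearby stationary beliefs.

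\section{Model}
\label{sec:model}

\subsection{Informational structure}

A \emph{decision problem} consists of a finite set of states $\Theta$, a prior $\pi$ with full support, a finite set $\cA$ of at least two actions, and a payoff function $u:\cA\times\Theta\to[0,1]$. The state is denoted by $S$, and the simplex of beliefs by $\Delta$. For $p\in\Delta$ let
\[
u(a,p)=\sum_s p(s)u(a,s),\qquad v(p)=\max_a u(a,p),
\]
and let $\Opt(p)$ be the set of maximizers. A belief is a \emph{tie} if $|\Opt(p)|\ge2$. Let $\gamma(p)$ be the difference between the two largest entries of $(u(a,p))_{a\in\cA}$, counted with multiplicity. This function is continuous and vanishes exactly at the ties. The \emph{matching problem} is the one with $\cA=\Theta$ and $u(a,s)=\ind{a=s}$.

Each agent $i$ has a private signal $W_i$ in a standard Borel space. Given $S=s$, the signals are independent with law $\mu_s$, and the measures $\mu_s$ are mutually absolutely continuous. The private belief $I_i=\P[S=\cdot\mid W_i]$ therefore has positive coordinates almost surely. We write $I$ for the private belief of a generic agent. For nonzero $y\in[0,\infty)^\Theta$, let $y*I$ be the belief proportional to $(y(s)I(s))_{s\in\Theta}$. Our standing assumption is:
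\begin{quote}
(N) For every nonzero $y\in[0,\infty)^\Theta$, almost surely $y*I$ is not a tie.
\end{quote}

In the binary matching problem, (N) says that $I$ is non-atomic. More generally, suppose that $\P[c\cdot I=0]=0$ for every nonzero $c\in\mathbb R^\Theta$, as is true of the signals in Section~\ref{sec:example}. Then (N) holds for the matching problem, and for every problem in which distinct actions have distinct payoffs in each state.

By (N), each state $s$ has a unique best action $a^*(s)$. We denote the full-information payoff by $\bar v=\E[u(a^*(S),S)]$.

\subsection{Traps}
\label{sec:traps}

Call two ties \emph{linked} if they have at least two optimal actions in common. A \emph{knot} is a class of the equivalence relation that this generates. Each knot is a union of polytopes of the form $\{p:\{a,b\}\subseteq\Opt(p)\}$ with $a\ne b$, so there are finitely many knots and they are compact. The knots, together with the sets $\{p:\Opt(p)=\{a\}\}$, partition $\Delta$. We call these sets the \emph{cells}.

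For nonempty $H\subseteq\Theta$, let $I^H=\ind{H}*I$. This is the belief of an agent who knows her signal and that $S\in H$.

\begin{definition}
The set $H$ is a \emph{plain trap} if some fixed action is almost surely optimal at $I^H$. It is a \emph{knotted trap} if $I^H$ almost surely lies in the convex hull of some fixed knot. A \emph{trap} is a set of either kind. A trap is \emph{harmless} if $a^*$ is constant on it.
\end{definition}

Every singleton is a plain trap. For a partition $\cH$ of $\Theta$ let
\[
v_{\cH}=\sum_{H\in\cH}\E\big[\ind{S\in H}\,v(I^H)\big],
\]
and define
\[
v^*=\min\{v_{\cH}:\text{every block of $\cH$ is a trap}\}.
\]
If every trap is harmless then $v^*=\bar v$.

\begin{claim}
\label{clm:knots}
There are no knotted traps if $|\Theta|=2$, or if no belief has three optimal actions.
\end{claim}

The second case includes $|\cA|=2$. It also includes the problems in which $\cA\subset\mathbb R$ and each $u(\cdot,s)$ is the restriction of a strictly concave function.

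\subsection{The social network}

The network is a finite or countable directed graph. Agent $i$ observes a finite set $N(i)$ of agents, which contains $i$. A \emph{path} of length $m$ is a sequence $i_0,\dots,i_m$ with $i_{k+1}\in N(i_k)$. The ball $B_r(i)$ consists of the agents reachable from $i$ by paths of length at most $r$. The network is \emph{strongly connected} if every agent is reachable from every other.

Following~\cite{MST15}, the network is \emph{$L$-locally-connected} if $j\in N(i)$ implies $i\in B_L(j)$. It is \emph{$(d,L)$-egalitarian} if in addition $|N(i)|\le d$ for all $i$. We use these properties only to find paths of the following kind.

\begin{definition}
Let $\rho:\N\to\N$. A path $i_0,\dots,i_m$ is \emph{$\rho$-sparse} if, for all $r$ and $k$, the ball $B_r(i_k)$ meets $B_r(i_l)$ for at most $\rho(r)$ indices $l$.
\end{definition}

\begin{claim}
\label{clm:paths}
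In an $L$-locally-connected network, every shortest path is $\rho$-sparse for $\rho(r)=2(L+1)r+1$. In a strongly connected network, every agent starts a shortest path of length $m$, provided that the network is infinite, or has out-degrees at most $d$ and more than $d^m$ agents.
\end{claim}

Claims~\ref{clm:knots} and~\ref{clm:paths} are proved in Appendix~\ref{app:claims}.

\subsection{The game}

Fix an integer $K\ge1$ and a number $\lambda\in(0,1)$. Each agent $i$ has a \emph{seed} $\xi_i$, which she need not observe. The seeds are uniform on $[0,1]$, and independent of one another and of the state and signals.

At each time $t=0,1,\dots$, agent $i$ first receives \emph{side information} $R^i_t$ and then takes an action $A^i_t$. The side information is an arbitrary Borel function, which may depend on $i$ and $t$, of three things: the state, the seeds of the agents in $B_K(i)$, and the actions of those agents before time $t$.

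One component of $R^i_t$ is a bit $\alpha^i_t$, which is a function of $\xi_i$ and says whether $i$ may move. We call these bits her \emph{clock}. We require that $\alpha^i_0=1$ and that
\begin{equation}
\label{eq:clock}
\P[\alpha^i_t=\dots=\alpha^i_{t+j-1}=0]\le K/j\qquad\text{for all }t\ge0,\ j\ge1.
\end{equation}
This covers any fixed schedule with a move in every $K$ consecutive periods, as well as independent opportunities that arrive with probability at least $1/K$.

Let $O^i_t=(R^i_{[0,t]},A^{N(i)}_{[0,t)})$ be what $i$ has observed by time $t$, apart from her signal. Her information and belief are
\[
\cF^i_t=\sigma(W_i,O^i_t),\qquad p^i_t=\P[S=\cdot\mid\cF^i_t].
\]
A \emph{strategy} is a sequence of Borel maps $q_t$, defined on all histories, which determine $A^i_t=q_t(W_i,O^i_t)$ and repeat the previous action whenever $\alpha^i_t=0$. Mixed strategies are included: let $R^i_0$ contain digits of $\xi_i$ that are used nowhere else. The game of~\cite{MST15} is the case of binary matching with a uniform prior, with moves in every period and no other side information.

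\subsection{Equilibria}

Agent $i$ has a discount factor $\lambda_i\in(0,\lambda]$. Given a strategy profile, we call her \emph{rational} if no change to her own strategy increases $\sum_t\lambda_i^t\,\E[u(A^i_t,S)]$. A profile is an \emph{equilibrium} if all agents are rational. Agent $i$ \emph{learns} if $A^i_t=a^*(S)$ for all sufficiently large $t$.

\section{Agreement}
\label{sec:agreement}

We will need agreement for limits of games as well as for games. We therefore isolate the properties of rational play from which it follows. Let
\[
\Lambda=\frac{\lambda}{(1-\lambda)^2},\qquad
\omega(\eta)=\sup_{y\in\Delta}\,\max_{s\in\Theta}\,\P[\gamma(y*I)<\eta\mid S=s].
\]
Assumption (N) implies that $\omega(\eta)\to0$ as $\eta\to0$ (Claim~\ref{clm:omega}).

An agent's \emph{record} is the list $Z=(I,(p_t,A_t,\alpha_t)_{t\ge0})$ of her private belief, beliefs, actions and clock. It is a point of the compact metrizable space $\cZ=\Delta\times(\Delta\times\cA\times\{0,1\})^{\N}$.

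\begin{definition}
A \emph{chain} is a Borel probability measure $P$ on $\Theta\times\cZ^{\N}$, with coordinates $(S,Z^0,Z^1,\dots)$, such that the following hold for every $k$.
\begin{enumerate}
\item[(C1)] The pair $(S,I^k)$ has the law of $(S,I)$. For every $t$, the belief $p^k_t$ is the conditional law of $S$ given
\[
\cG^k_t=\sigma\big(I^k,\ p^k_{[0,t]},\ A^k_{[0,t]},\ A^{k+1}_{[0,t)}\big).
\]
\item[(C2)] The clock $\alpha^k$ satisfies~\eqref{eq:clock}. For $t\ge1$, almost surely $A^k_t=A^k_{t-1}$ if $\alpha^k_t=0$. Moreover,
\[
\sum_t\E_P\big[\alpha^k_t\,\big(v(p^k_t)-u(A^k_t,p^k_t)\big)\big]\le\Lambda.
\]
\item[(C3)] For all $\tau\le t$ and $\eta>0$,
\[
P\big[A^k_\tau=\dots=A^k_t,\ \gamma(p^k_t)<\eta\big]\le|\cA|^{\tau+1}\omega(\eta).
\]
\end{enumerate}
\end{definition}

\begin{lemma}
\label{lem:chain}
Let $i_0,i_1,\dots$ be rational agents, not necessarily distinct, with $i_{k+1}\in N(i_k)$. Then the joint law of the state and their records is a chain.
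\end{lemma}

The proof is in Appendix~\ref{app:rational}. Let $\cX$ be the set of chains. The \emph{shift} $\Phi:\cX\to\cX$ takes $P$ to the law of $(S,Z^1,Z^2,\dots)$.

By (C1), $p^k_t$ is a martingale in $t$. It converges almost surely to $p^k_\infty$, the conditional law of $S$ given $\cG^k_\infty=\sigma(\bigcup_t\cG^k_t)$. Since $v$ is convex and continuous,
\[
U_t(P)=\E_P[v(p^0_t)]\quad\text{increases to}\quad U(P)=\E_P[v(p^0_\infty)].
\]
Let $C^k$ be the set of actions that occur infinitely often in $A^k_0,A^k_1,\dots$. Let $\kappa=|\cA|/\min_s\gamma(\delta_s)$, where $\delta_s$ is the point mass at $s$.

\begin{lemma}
\label{lem:agree}
Every chain $P$ has the following properties.
\begin{enumerate}
\item[(a)] Almost surely $C^k\subseteq\Opt(p^k_\infty)$, and $|C^k|\ge2$ if and only if $p^k_\infty$ is a tie.
\item[(b)] $U(P)\ge U(\Phi P)$.
\item[(c)] Suppose that $U(P)=U(\Phi P)$. Then almost surely, if $\Opt(p^0_\infty)=\{a\}$ then $\Opt(p^1_\infty)=\{a\}$; and if $p^0_\infty$ and $p^1_\infty$ are both ties, then they lie in the same knot.
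\item[(d)] $\lim_t\E_P[u(A^0_t,S)]=U(P)$, and
\[
P\big[\Opt(p^0_\infty)\ne\{a^*(S)\}\big]\le\kappa\,\big(\bar v-U(P)\big).
\]
\end{enumerate}
\end{lemma}

We prove this lemma in Appendix~\ref{app:agreement}.

\section{A topology on chains}
\label{sec:topology}

Give $\cX$ the topology of weak convergence.

\begin{claim}
\label{clm:compact}
The space $\cX$ is compact and metrizable. The maps $\Phi$ and $U_t$ are continuous, and $U$ is lower semi-continuous.
\end{claim}

\begin{proof}
The probability measures on $\Theta\times\cZ^\N$ form a compact metrizable space, so we check that $\cX$ is closed in it. Prescribing the law of $(S,I^k)$ is a closed condition. The rest of (C1) says that $\E_P[(\ind{S=s}-p^k_t(s))\psi]=0$ for every $s$ and every continuous function $\psi$ of the coordinates that generate $\cG^k_t$. The series in (C2) has nonnegative terms, so its bound is equivalent to bounds on the partial sums. Thus (C1) and (C2) consist of equalities and weak inequalities for integrals of continuous functions. Condition (C3) bounds from above the measures of open sets, and such bounds pass to weak limits. The continuity statements are immediate, and $U=\sup_tU_t$.
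\end{proof}

We measure the dependence between two positions as follows. For a time $t$ and a continuous $g:\Delta\to[0,1]$, let
\[
D_{t,g}(P;k,l)=\sum_s\pi(s)\,\big|\Cov_P\big(g(p^k_t),g(p^l_t)\mid S=s\big)\big|.
\]
This is at most $1$. It is continuous in $P$, since $P[S=s]=\pi(s)>0$ throughout $\cX$.

\begin{claim}
\label{clm:local}
In any strategy profile, $p^i_t$ and $A^i_t$ are functions of $S$ and of the signals and seeds in $B_{K(t+1)}(i)$.
\end{claim}

\begin{proof}
Both are functions of $(W_i,O^i_t)$. This pair is determined by $S$, $W_i$, the seeds in $B_K(i)$, and the actions in $B_K(i)$ before time $t$. By induction on $t$, those actions are determined by $S$ and the signals and seeds in $B_{K+Kt}(i)$.
\end{proof}

So in the chain of Lemma~\ref{lem:chain} we have $D_{t,g}(P;k,l)=0$ whenever the balls of radius $K(t+1)$ around $i_k$ and $i_l$ are disjoint.

\section{Learning}
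\label{sec:learning}

\subsection{Invariant measures}

The next proposition is the rigorous form of the argument in Section~\ref{sec:example}.

\begin{proposition}
\label{prop:invariant}
Let $m$ be a $\Phi$-invariant Borel probability measure on $\cX$. Suppose that, for every $t$ and every continuous $g:\Delta\to[0,1]$,
\begin{equation}
\label{eq:mixing}
\lim_{k\to\infty}\int D_{t,g}(P;0,k)\,dm(P)=0.
\end{equation}
Then $U(P)\ge v^*$ for $m$-almost every $P$.
\end{proposition}

\begin{proof}
\emph{Step 1: all limit beliefs lie in one cell.} By Lemma~\ref{lem:agree}(b), $U\ge U\circ\Phi$. The two sides have the same integral, so they are equal $m$-almost everywhere, and Lemma~\ref{lem:agree}(c) applies.

Let $J_k$ be the event that $p^k_\infty$ is not a tie. For $m$-almost every $P$ we have $J_0\subseteq J_1$ up to a $P$-null set. By invariance, $\int P[J_0]\,dm=\int P[J_1]\,dm$, and so in fact $J_0=J_1$ up to a $P$-null set. Lemma~\ref{lem:agree}(c) now shows that $p^0_\infty$ and $p^1_\infty$ lie in the same cell, both on $J_0$ and off it. By invariance the same is true of $\Phi^kP$ for all $k$. Hence, for $m$-almost every $P$, the beliefs $p^k_\infty$ all lie in one random cell, $P$-almost surely.

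\emph{Step 2: this cell is a function of the state.} Let $h$ be the indicator function of a cell, and fix $\eps>0$. Let $\bar P=\int P\,dm(P)$, a shift-invariant measure on $\Theta\times\cZ^\N$. Approximate $h$ by a continuous $g:\Delta\to[0,1]$, in $L^1$ of the law of $p^0_\infty$ under $\bar P$. Since $p^0_t\to p^0_\infty$, we can choose $g$ and then $t$ so that
\[
\E_{\bar P}\,\big|g(p^k_t)-h(p^k_\infty)\big|<\eps
\]
for $k=0$. By invariance, the same $g$ and $t$ serve for every $k$.

For random variables $X,X',Y$ with values in $[0,1]$,
\[
\big|\Cov(X,Y\mid S)-\Cov(X',Y\mid S)\big|\le\E\big[\,|X-X'|\mid S\big].
\]
Using Step 1, and then this inequality once in each argument, we get
\begin{align*}
\int\E_P\big[\Var_P(h(p^0_\infty)\mid S)\big]\,dm
&=\int\E_P\big[\Cov_P(h(p^0_\infty),h(p^k_\infty)\mid S)\big]\,dm\\
&\le\int D_{t,g}(P;0,k)\,dm+2\eps.
\end{align*}
Let $k\to\infty$ and then $\eps\to0$. The left side must vanish. There are finitely many cells, so for $m$-almost every $P$ there is a map $f$ from states to cells such that $p^0_\infty\in f(S)$, $P$-almost surely. The map $f$ may depend on $P$.

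\emph{Step 3: the level sets of $f$ are traps.} Fix such $P$ and $f$, and let $\cH$ be the partition of $\Theta$ into the level sets of $f$. Since $f(S)$ is the cell of $p^0_\infty$, it is $\cG^0_\infty$-measurable up to null sets. So is $I^0$. By (C1), on the event $S\in H$, where $H\in\cH$,
\begin{equation}
\label{eq:average}
\E_P\big[p^0_\infty\mid I^0,f(S)\big]=P\big[S=\cdot\mid I^0,f(S)\big]=\ind{H}*I^0.
\end{equation}
Hence $I^H$ lies in the closed convex hull of the cell $f(H)$, almost surely given $S\in H$. By mutual absolute continuity this holds almost surely without the conditioning.

If the cell is a knot, then its convex hull is closed and $H$ is a knotted trap. If the cell is $\{p:\Opt(p)=\{a\}\}$, then $a$ is optimal throughout its closed convex hull and $H$ is a plain trap. Finally, \eqref{eq:average} and Jensen's inequality give $U(P)\ge v_\cH\ge v^*$.
\end{proof}

\subsection{The main theorem}

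\begin{maintheorem}
\label{thm:main}
Fix a decision problem and private signals satisfying {\rm(N)}, and fix $\lambda$, $K$ and $\rho$. For every $\eps>0$ there is a $T$ such that the following hold, for all networks, side information, clocks and discount factors allowed in Section~\ref{sec:model}.
\begin{enumerate}
\item[(i)] If $i$ is the first agent on a $\rho$-sparse path of length $T$ whose members are rational, then
\[
\lim_{t\to\infty}\E[u(A^i_t,S)]\ \ge\ \E[v(p^i_T)]\ \ge\ v^*-\eps.
\]
\item[(ii)] Suppose that every trap is harmless. If the network is strongly connected and contains a $\rho$-sparse path of length $T$, then in every equilibrium
\[
\P[\text{all agents learn}]\ge1-\eps.
\]
\end{enumerate}
\end{maintheorem}

\begin{proof}
(i) The limit exists, and the first inequality holds, by Lemmas~\ref{lem:chain} and~\ref{lem:agree}(d). Suppose that the second inequality fails for every choice of $T$. Then for each $n$ there is a game and a strategy profile with a $\rho$-sparse path $i_0,\dots,i_n$ of rational agents, such that $\E[v(p^{i_0}_n)]<v^*-\eps$.

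Extend this path by repeating its last agent, and let $P_n$ be the resulting chain. By Claim~\ref{clm:compact}, a subsequence converges to a chain $P$. For $t\le n$ we have $U_t(P_n)\le U_n(P_n)<v^*-\eps$. Letting $n\to\infty$ along the subsequence, and then $t\to\infty$, gives
\begin{equation}
\label{eq:low}
U(P)\le v^*-\eps.
\end{equation}
By sparseness and Claim~\ref{clm:local},
\begin{equation}
\label{eq:sparse}
\sum_{l=1}^{M}D_{t,g}(P_n;k,k+l)\le\rho(K(t+1))
\end{equation}
whenever $k+M\le n$. By continuity, $P$ satisfies~\eqref{eq:sparse} for all $k$ and $M$.

Now apply Krylov--Bogolyubov averaging. Let $m$ be a weak limit point, as $j\to\infty$, of the measures $\frac1j\sum_{k<j}\delta_{\Phi^kP}$ on $\cX$. Since $\cX$ is compact and $\Phi$ is continuous, $m$ exists and is invariant. Averaging~\eqref{eq:sparse} over $k$, passing to the limit, and then letting $M\to\infty$ gives
\[
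\sum_{l\ge1}\int D_{t,g}(Q;0,l)\,dm(Q)\le\rho(K(t+1)).
\]
So~\eqref{eq:mixing} holds, and $\int U\,dm\ge v^*$ by Proposition~\ref{prop:invariant}.

On the other hand, Lemma~\ref{lem:agree}(b) gives $U_t(\Phi^kP)\le U(\Phi^kP)\le U(P)$ for all $t$ and $k$. Since $U_t$ is continuous, $\int U_t\,dm\le U(P)$. By monotone convergence, $\int U\,dm\le U(P)$. This contradicts~\eqref{eq:low}.

(ii) Here $v^*=\bar v$. Take the $T$ that (i) provides for $\min\{\eps,\eps/\kappa\}$, and let $i$ start the given path. By Lemma~\ref{lem:agree}(d), $\Opt(p^i_\infty)=\{a^*(S)\}$ with probability at least $1-\eps$.

For $j'\in N(j)$, apply Lemma~\ref{lem:agree}(b) to the chain of the sequence $j,j',j',\dots$. It gives $\E[v(p^j_\infty)]\ge\E[v(p^{j'}_\infty)]$. By strong connectivity these are all equalities. By Lemma~\ref{lem:agree}(c), almost surely, on each of the countably many edges, $\Opt(p^j_\infty)=\{a\}$ implies $\Opt(p^{j'}_\infty)=\{a\}$. Every agent is reachable from $i$. So, on the event above, $a^*(S)$ is every agent's unique optimal action in the limit, and all agents learn by Lemma~\ref{lem:agree}(a).
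\end{proof}

Together with Claim~\ref{clm:paths}, this gives the following.

\begin{corollary}
\label{cor:egalitarian}
Assume {\rm(N)} and fix $\lambda$, $K$ and $L$. In every equilibrium on an infinite, strongly connected, $L$-locally-connected network, each agent's long-run payoff is at least $v^*$. If every trap is harmless, then almost surely all agents learn.

Moreover, for every $\eps>0$ there is a $T$, independent of $d$, with the following property. On strongly connected $(d,L)$-egalitarian networks with more than $d^T$ agents, the same two statements hold with payoff at least $v^*-\eps$ and with probability at least $1-\eps$.
\end{corollary}

\subsection{Sharpness and special cases}

\begin{maintheorem}
\label{thm:sharp}
Assume {\rm(N)}, and let $\cH$ be a partition of $\Theta$ into plain traps. Take any network, clocks and discount factors, and let each agent's side information consist of her clock and the block that contains $S$. Then there is an equilibrium in which every agent's expected payoff is $v_\cH$ in every period. If some block is not harmless, then in this equilibrium no agent learns, with probability at least $\min_s\pi(s)$.

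Consequently, when there are no knotted traps, $v^*$ cannot be replaced by a larger number in Corollary~\ref{cor:egalitarian}, and its conclusions about learning hold for all side information if and only if every trap is harmless.
\end{maintheorem}

\begin{proof}
For $H\in\cH$, let $a_H$ be almost surely optimal at $I^H$. Let each agent who is told $H$ play $a_H$ at all times, whatever else she sees. However she deviates, her belief remains $\ind{H}*I_i$, so no deviation is profitable. Her expected payoff in each period is $\sum_H\E[\ind{S\in H}\,u(a_H,I^H)]=v_\cH$. If $H$ is not harmless, then $a_H\ne a^*(s)$ for some $s\in H$.

For the last assertion, apply this first to a partition that attains $v^*$, and then to a partition consisting of singletons and one trap that is not harmless.
\end{proof}

In several cases the condition on traps can be written out.

\begin{corollary}
\label{cor:cases}
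Assume {\rm(N)}.
\begin{enumerate}
\item[(a)] Let there be two states, with different best actions. Every trap is harmless if and only if no single action is almost surely optimal at $I$. If this condition fails, then learning fails in some equilibrium even without side information.
\item[(b)] Let $\cA=\{0,1\}$ and $z(s)=u(1,s)-u(0,s)$. Every trap is harmless if and only if, for each state $s$, with positive probability
\[
I(s)\,|z(s)|>\sum_{s':\,z(s)z(s')<0}I(s')\,|z(s')|.
\]
\item[(c)] In the matching problem, with any prior, every trap is harmless if $\P[I(s)>1/2]>0$ for each state $s$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (a) and (b) all traps are plain, by Claim~\ref{clm:knots}. In (a) the only set on which $a^*$ is not constant is $\Theta$ itself, and the partition $\{\Theta\}$ conveys no information.

In (b), $z$ never vanishes, by (N). Suppose that $H$ contains states of both signs and that action $1$ is almost surely optimal at $I^H$. This means that $\sum_{s'\in H}I(s')z(s')\ge0$ almost surely. The inequality persists if we add to $H$ all the states with $z>0$ and keep only one state $s$ with $z<0$. So the displayed condition fails at $s$. Conversely, if it fails at a state $s$ with $z(s)<0$, then $\{s\}\cup\{z>0\}$ is a trap that is not harmless. Action $0$ is symmetric.

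In (c), let $|H|\ge2$. For each $s\in H$, with positive probability $I^H(s)\ge I(s)>1/2$, and then $s$ is the only optimal action. So $H$ is not a plain trap. All ties lie in the convex set $\{p:\max_sp(s)\le1/2\}$, so $H$ is not a knotted trap either.
\end{proof}

With a uniform binary state, a non-atomic private belief has mean one half and so falls on both sides of it. Hence Corollaries~\ref{cor:egalitarian} and~\ref{cor:cases}(a) contain the main theorem of~\cite{MST15}.

\subsection{Learning on unknown networks}

Now let the network be a random connected, undirected graph $G_n$ on $\{1,\dots,n\}$, with $|N(i)|\le d$, independent of the state, signals and seeds. The agents know its law, which we assume to be \emph{exchangeable}, that is, invariant under relabeling. Agent $i$ is told $N(i)$ as part of $R^i_0$. Her side information may also depend on the labeled subgraph induced on $B_K(i)$, but need not. Expected payoffs average over the graph.

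The graphs $G_n$ have \emph{local limit} $(G,o)$, a random connected rooted graph, if for each $r$ the isomorphism type of the radius $r$ ball around a uniform vertex converges in law to that of the ball around $o$~\cite{BS01}. The limit is \emph{ergodic} if every event that is unaffected by moving the root has probability $0$ or $1$~\cite{AL07}. An example is a uniformly random connected graph with given limiting proportions of each degree, all degrees being bounded and at least three. Its limit is a unimodular Galton--Watson tree, which is ergodic~\cite{LPP95}.

\begin{maintheorem}
\label{thm:unknown}
Assume {\rm(N)} and fix $\lambda$, $K$ and $d$. Let $G_n$ be exchangeable random graphs as above, with an ergodic local limit as $n\to\infty$. For any sequence of games on $G_n$ and any equilibria of these games,
\[
\liminf_{n\to\infty}\ \frac1n\sum_{i=1}^n\ \lim_{t\to\infty}\E[u(A^i_t,S)]\ \ge\ v^*.
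\]
If every trap is harmless, then $\P[\text{all agents learn}]\to1$.
\end{maintheorem}

The proof, in Appendix~\ref{app:unknown}, replaces the sparse path by a stationary random walk.

\section{Conclusion}
\label{sec:conclusion}

\subsection{Summary}

Under assumption (N), agents on a large egalitarian network do asymptotically at least as well as an agent who is told, without noise, the block of some partition of the states into traps. In the binary problem of~\cite{MST15} the only such partition reveals the state. In richer problems there can be others. When all traps are plain, the worst of these partitions gives exactly the worst long-run payoff over equilibria and side information.

\subsection{Extensions and open problems}

We do not know whether knotted traps can actually prevent learning. The first open case is matching one of three equally likely states with very weak signals. Our proof shows that a failure would produce limit chains in which, in some state, every agent changes her action infinitely often.

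The number $T$ in Theorem~\ref{thm:main} comes from compactness, so the question of rates raised in~\cite{MST15} remains open. One obstacle is the factor $|\cA|^{\tau+1}$ in (C3). An agent who changes her action late may have revealed her signal so precisely that we cannot keep her away from indifference.

\appendix

\section{Knots and paths}
\label{app:claims}

\begin{proof}[Proof of Claim~\ref{clm:knots}]
It suffices to show that every knot is convex. A knotted trap $H$ would then make $I^H$ a tie almost surely, contrary to (N).

If no belief has three optimal actions, then each knot is a single polytope $\{p:\{a,b\}\subseteq\Opt(p)\}$, and so is convex.

If $|\Theta|=2$, then each such polytope is an interval. Suppose that one has positive length. Choose $x$ with positive coordinates in the support of $I$, and choose $y$ so that $y*x$ is interior to the interval. Then $y*I$ is a tie with positive probability, contrary to (N). So each polytope has at most one point, distinct ties are never linked, and each knot is a point.
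\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:paths}]
Let $i_0,\dots,i_m$ be a shortest path, let $k<l$, and suppose that $j\in B_r(i_k)\cap B_r(i_l)$. Reversing the edges of a path from $i_l$ to $j$, one at a time, shows that $i_l\in B_{Lr}(j)$. Hence $l-k\le(L+1)r$, which gives the stated $\rho$.

Balls are finite, and $|B_m(i)|\le d^m$ if out-degrees are at most $d$. Under either hypothesis some agent therefore lies outside $B_m(i)$. Take the first $m$ steps of a shortest path from $i$ to her.
\end{proof}

\section{Rational play}
\label{app:rational}

\begin{claim}
\label{clm:omega}
Under {\rm(N)}, $\omega(\eta)\to0$ as $\eta\to0$.
\end{claim}

\begin{proof}
Otherwise there are a state $s$, numbers $\eta_n\to0$ and beliefs $y_n\to y$ such that $\P[\gamma(y_n*I)<\eta_n\mid S=s]$ is bounded away from zero. Since $I$ has positive coordinates, $\gamma(y_n*I)\to\gamma(y*I)$ almost surely. This limit is almost surely positive by (N). Dominated convergence gives a contradiction.
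\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Fix $k$ and write $i=i_k$. We omit the index $i$ where possible.

\emph{Condition} (C1). The belief $p_t$ is $\cG^k_t$-measurable, and $\cG^k_t\subseteq\cF_t$ because $i$ observes $i_{k+1}$. The tower property gives (C1).

\emph{Condition} (C2). Only the bound on the series needs proof. Let $r_t=v(p_t)-u(A_t,p_t)$ and $x_t=\E[v(p_t)]$. The process $v(p_t)$ is a submartingale, so $x_t$ is nondecreasing in $[0,1]$.

Fix $t$, and let $b$ be an $\cF_t$-measurable choice from $\Opt(p_t)$. Consider the deviation that plays $b$ forever from time $t$ on if $\alpha_t=1$, and otherwise changes nothing. It is feasible, and it is not profitable, so
\[
0\le\sum_{j\ge0}\lambda_i^j\,\E\big[\alpha_t\,\big(u(A_{t+j},S)-u(b,S)\big)\big].
\]
The expectation for $j=0$ equals $-\E[\alpha_tr_t]$. For $j\ge1$ it is at most
\[
\E\big[\alpha_t\,\big(v(p_{t+j})-v(p_t)\big)\big]\le x_{t+j}-x_t,
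\]
by the submartingale property. Hence $\E[\alpha_tr_t]\le\sum_{j\ge1}\lambda^j(x_{t+j}-x_t)$. Since $\sum_t(x_{t+j}-x_t)\le j$, summing over $t$ gives
\[
\sum_t\E[\alpha_tr_t]\le\sum_{j\ge1}j\lambda^j=\Lambda.
\]

\emph{Condition} (C3). Fix a sequence $a=(a_0,\dots,a_t)$. Run the game with $i$'s actions replaced by $a$, and with all other rules unchanged. Let $O^a_j$ be her observations at time $j\le t$ in this run. They are functions of the state, the seeds and the other agents' signals. So $O^a_t$ is independent of $W_i$ given $S$, and Bayes' rule gives
\[
\P[S=\cdot\mid W_i,O^a_t]=Y^a*I_i,\qquad\text{where }Y^a(s)=\frac{\P[S=s\mid O^a_t]}{\pi(s)}.
\]

Let $F$ be the set of pairs $(w,o)$ at which her strategy prescribes $a_j$ at each time $j\le t$, given $w$ and the initial segment of $o$ available at that time. By induction on time, the actual run and the modified run coincide for as long as her actual actions agree with $a$. Therefore
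\[
E_a:=\{A_{[0,t]}=a\}=\{(W_i,O_t)\in F\}=\{(W_i,O^a_t)\in F\},
\]
and $O_t=O^a_t$ on this event. It follows that the laws of $(S,W_i,O_t)$ and $(S,W_i,O^a_t)$ agree on $\Theta\times F$. So $p_t=Y^a*I_i$ almost surely on $E_a$. Conditioning on $(S,O^a_t)$, we obtain
\[
\P[E_a,\ \gamma(p_t)<\eta]\le\P[\gamma(Y^a*I_i)<\eta]\le\omega(\eta).
\]
Sum this over the $|\cA|^{\tau+1}$ sequences with $a_\tau=\dots=a_t$.
\end{proof}

\section{Agreement}
\label{app:agreement}

\begin{proof}[Proof of Lemma~\ref{lem:agree}]
(a) We omit the index $k$. By~\eqref{eq:clock}, almost surely $\alpha_t=1$ infinitely often. Actions change only at such times, so each $a\in C$ is taken at infinitely many of them. By (C2), $v(p_t)-u(A_t,p_t)\to0$ along these times, almost surely. Since $p_t\to p_\infty$, we get $a\in\Opt(p_\infty)$. In particular, $p_\infty$ is a tie if $|C|\ge2$.

For the converse, Fatou's lemma and (C3) give, for all $\tau$ and $\eta>0$,
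\[
P\big[A_t=A_\tau\text{ for all }t\ge\tau,\ \gamma(p_\infty)=0\big]\le|\cA|^{\tau+1}\omega(\eta).
\]
By Claim~\ref{clm:omega} the left side is zero. Now take the union over $\tau$.

(b) Fix an order on $\cA$. For $a\in\cA$, let $b_a$ equal $a$ if $a\in C^1$, and equal the first element of $C^1$ otherwise. This action is measurable with respect to both $\cG^0_\infty$ and $\cG^1_\infty$, and by (a) it is optimal at $p^1_\infty$. Hence
\[
U(\Phi P)=\E_P[u(b_a,S)]=\E_P[u(b_a,p^0_\infty)]\le U(P).
\]

(c) If equality holds, then $b_a\in\Opt(p^0_\infty)$ almost surely for each $a$. That is, $C^1\subseteq\Opt(p^0_\infty)$. If $\Opt(p^0_\infty)=\{a\}$, then $C^1=\{a\}$, and so $\Opt(p^1_\infty)=\{a\}$ by (a). If both beliefs are ties, then $|C^1|\ge2$ by (a). The actions in $C^1$ are optimal at both beliefs, which are therefore linked.

(d) We have $\E_P[u(A^0_t,S)]=\E_P[u(A^0_t,p^0_\infty)]$. By (a), $u(A^0_t,p^0_\infty)=v(p^0_\infty)$ for all large $t$, almost surely. This gives the limit.

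For $a\in\cA$, let $b$ be a $\cG^0_\infty$-measurable choice from $\Opt(p^0_\infty)$ that equals $a$ whenever possible. Then
\begin{align*}
\bar v-U(P)&=\E_P\big[u(a^*(S),S)-u(b,S)\big]\\
&\ge\min_s\gamma(\delta_s)\cdot P\big[a\in\Opt(p^0_\infty),\ a\ne a^*(S)\big].
\end{align*}
Summing over $a$ completes the proof.
\end{proof}

\section{Unknown networks}
\label{app:unknown}

\begin{proof}[Proof of Theorem~\ref{thm:unknown}]
Given $G_n$, and independently of the play, run a walk $X_0,X_1,\dots$ as follows. The vertex $X_0$ is uniform. From $i$ the walk moves to each $j\in N(i)\setminus\{i\}$ with probability $1/(2d)$, and otherwise stays at $i$. It is stationary and reversible, and it stays put with probability at least one half. Let $P_n$ be the joint law of $S$ and the records of the agents $X_0,X_1,\dots$.

\emph{Step 1: $P_n$ is a chain, and $\Phi P_n=P_n$.} Invariance follows from the stationarity of the walk, so we need only check the conditions for $k=0$. The proofs of (C2) and (C3) in Appendix~\ref{app:rational} apply to each agent unchanged, with the graph treated like the seeds. Since $X_0$ is uniform and independent of the graph and the play, these conditions hold for $P_n$ by averaging. For the same reason $(S,I^0)$ has the required law.

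For the rest of (C1), let $c_{ij}=\P[X_0=i,X_1=j\mid G_n]$. This is a function of $N(i)$, and it vanishes unless $j\in N(i)$. Let $\psi$ be a bounded measurable function of the coordinates that generate $\cG^0_t$, and let $\psi_{ij}$ be its value at the records of $i$ and $j$. Then $c_{ij}\psi_{ij}$ is $\cF^i_t$-measurable, and so
\[
\E_{P_n}\big[(\ind{S=s}-p^0_t(s))\,\psi\big]=\sum_{i,j}\E\big[(\ind{S=s}-p^i_t(s))\,c_{ij}\psi_{ij}\big]=0.
\]

\emph{Step 2: a bound on the dependence.} Fix $t$ and $g$, and put $r=K(t+1)$. Let $\mathsf b_k$ be the labeled subgraph induced on $B_r(X_k)$, rooted at $X_k$, and let $\mathsf t_k$ be its isomorphism type. Let $\chi_n(k)$ be the probability that $\mathsf b_0$ and $\mathsf b_k$ share a vertex. Let $\zeta_n(k)$ be the total variation distance between the law of $(\mathsf t_0,\mathsf t_k)$ and the product of its marginals.

The induction in Claim~\ref{clm:local} shows that $p^{X_k}_t$ is a function of $S$, of $\mathsf b_k$, and of the signals and seeds in $\mathsf b_k$. Condition on $S=s$, the graph and the walk. Then $g(p^{X_k}_t)$ has mean $h_s(\mathsf b_k)$, for some function $h_s$ with values in $[0,1]$. Moreover, $g(p^{X_0}_t)$ and $g(p^{X_k}_t)$ are independent if the two balls are disjoint. Hence
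\[
D_{t,g}(P_n;0,k)\le\chi_n(k)+\max_s\big|\Cov\big(h_s(\mathsf b_0),h_s(\mathsf b_k)\big)\big|.
\]

Now label $\mathsf t_0$ and $\mathsf t_k$ afresh, by independent uniform injections into $\{1,\dots,n\}$. The two new label sets meet with probability at most $d^{2r}/n$. By exchangeability, given the types and given that they are disjoint, $\mathsf b_0$ and $\mathsf b_k$ carry uniformly random distinct labels. So the law of the relabeled pair is within $\chi_n(k)+d^{2r}/n$ of the law of $(\mathsf b_0,\mathsf b_k)$, in total variation. The relabeled pair has the same marginals as $(\mathsf b_0,\mathsf b_k)$, and its law is within $\zeta_n(k)$ of their product. Therefore
\begin{equation}
\label{eq:dep}
D_{t,g}(P_n;0,k)\le2\chi_n(k)+\zeta_n(k)+d^{2r}/n.
\end{equation}

\emph{Step 3: the walk mixes in the limit.} The numbers $\chi_n(k)$ and $\zeta_n(k)$ are continuous functions of the law of the type of the radius $k+r$ ball around $X_0$. They therefore converge to the corresponding numbers $\chi(k)$ and $\zeta(k)$ for the walk on $G$ started at $o$. We show that both tend to zero. We use the following consequence of the spectral theorem: the powers of a self-adjoint operator with spectrum in $[0,1]$ converge strongly to the projection onto its fixed vectors.

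The graph $G$ is almost surely infinite, because the $G_n$ are connected. The transition operator on $\ell^2(G)$ is self-adjoint, and its spectrum is in $[0,1]$ because the walk stays put with probability at least one half. A fixed vector is constant along edges, and hence is zero. So the probability that $X_k\in B_{2r}(o)$ tends to zero for almost every $G$, and $\chi(k)\to0$.

Next, the isomorphism classes of the rooted graphs $(G,X_k)$ form a Markov chain. It is stationary and reversible, since these properties pass to the local limit. Its transition operator on $L^2$ is therefore also self-adjoint with spectrum in $[0,1]$. A fixed function almost surely keeps its value along the walk, and so takes the same value at every choice of root. By ergodicity it is constant. Applying this to the indicators of the finitely many ball types shows that $\zeta(k)\to0$.

\emph{Step 4: conclusion.} Let $P$ be any limit point of the chains $P_n$. Then $\Phi P=P$. By~\eqref{eq:dep} and Step 3, $D_{t,g}(P;0,k)\to0$ as $k\to\infty$. Proposition~\ref{prop:invariant}, with $m$ the point mass at $P$, gives $U(P)\ge v^*$. By compactness and lower semi-continuity, $\liminf_nU(P_n)\ge v^*$. By Lemma~\ref{lem:agree}(d), $U(P_n)$ is the average long-run payoff in the statement.

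Finally, suppose that every trap is harmless, so that $U(P_n)\to\bar v$. By Lemma~\ref{lem:agree}(d), $\Opt(p^{X_0}_\infty)=\{a^*(S)\}$ with probability tending to one. Lemma~\ref{lem:agree}(c) applies to $P_n$, since $\Phi P_n=P_n$. Given the graph and the play, each directed edge equals $(X_0,X_1)$ with positive probability, so the conclusion of that lemma holds almost surely on every edge. As $G_n$ is connected, on the event above $a^*(S)$ is every agent's unique optimal action in the limit. By Lemma~\ref{lem:agree}(a), all agents then learn.
\end{proof}

\end{document}
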